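# Policy Optimization for Constrained MDPs with Provable Horizon-Free Linear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many exact policy evaluations are needed to solve a discounted constrained Markov decision process (CMDP) with $m$ constraints and $N$ state-action pairs. Existing bounds grow polynomially with the horizon $1/(1-\gamma)$, depend on the instance, or amount to reading the whole transition kernel. We give an algorithm, hub sketching-primal dual (HS-PD), that finds a single stationary policy with optimality gap and constraint violation at most $\epsilon$ using
$$\mathcal O\Big(\big(m+N^{2/5}\log^6N\big)\log\frac{N+m}{(1-\gamma)\epsilon}\Big)$$
evaluations. The convergence is linear, at a rate independent of the discount factor, the starting distribution and the Slater constant. An evaluation returns one action-value function or one visitation measure of a policy, which may be stopped on a chosen set of states. Without stopping, a deterministic variant achieves the exponent $2/3$ in place of $2/5$. We also obtain zero constraint violation, and we prove that $\Omega(m)$ evaluations are necessary. The main tool is that the Jacobian of the log-visitation measure can be learned to entrywise accuracy $\theta$ from $\tilde{\mathcal O}(1/\theta)$ evaluations, whatever the horizon.

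## 1 Introduction

A CMDP asks for a policy that minimizes one expected cost while keeping $m$ others below given thresholds [1]. Policy optimization methods solve it without being handed the transition kernel. They alternate between evaluating a policy and updating it, and their complexity is usually measured by the number $T$ of exact evaluations.

Ding et al. [2] and Xu et al. [3] proved global convergence at rate $\mathcal O(1/\sqrt T)$. Liu, Zhou, Kalathil, Kumar and Tian [4] improved this to $\mathcal O(\log(T)/T)$ with their PMD-PD algorithm, and asked whether the error can decay exponentially in $T$. Write $H=1/(1-\gamma)$ for the horizon. Gladin et al. [5] then reached accuracy $\epsilon$ with $\tilde{\mathcal O}(mH)$ evaluations under an ergodicity assumption, and Ding et al. [6] obtained a linear rate that depends on the instance.

The explicit bounds deteriorate polynomially as $\gamma\to1$, even when there are no constraints. The known way to avoid this is to abandon policy optimization: recover the kernel with one evaluation per state, and solve a linear program (LP). This leaves the following question.

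**Can a CMDP be solved at a linear rate that does not depend on the horizon, with far fewer policy evaluations than it takes to identify the model?**

**Our contribution:** We show that it can. After $T$ evaluations, the optimality gap and the constraint violation of the HS-PD algorithm are
$$\mathcal O\big((N+m)H\big)\cdot\exp\Big(-\Omega\Big(\frac{T}{m+N^{2/5}\log^6N}\Big)\Big).$$
Only feasibility is assumed. The constraints enter the complexity additively, and we prove that this additive term is necessary. To our knowledge, no horizon-free bound sublinear in the number of states was known, even for two actions and $m=0$.

The result has three limitations. It is not dimension-free, so it improves on [5] only when $mH$ is large compared with $m+N^{2/5}$. Our oracle is richer than that of [4], since it also returns visitation measures and allows stopping (Section 4.2 removes stopping). Finally, we count evaluations only: between them the algorithm solves explicit convex programs, which we assume is done exactly.

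**Table 1:** Evaluations needed for accuracy $\epsilon$. Logarithmic factors and Slater constants are omitted.

| Algorithm | Evaluations |
|---|---|
| NPG-PD [2], CRPO [3] | $\mathrm{poly}(m,H)/\epsilon^2$ |
| PMD-PD [4] | $mH^5/\epsilon$ |
| Dual cutting planes [5] | $mH$ |
| Optimistic primal-dual [6] | instance-dependent |
| Read the kernel, solve the LP | number of states |
| **HS-PD** | $m+N^{2/5}$ |
| **HS-PD, deterministic, no stopping** | $m+N^{2/3}$ |
| **Lower bound** | $m$ |

### 1.1 Related Work

**Global convergence of policy optimization:** Ying et al. [7] obtained polylogarithmic dependence on $1/\epsilon$ for a single constraint. Lu et al. [8] give recent last-iterate guarantees and compare the known ones. Without constraints, the rate $\gamma^T$ is the best dimension-free rate of policy mirror descent [9]. When $\gamma$ is unrestricted, policy iteration can take exponentially many steps [10]. Interior point methods depend only logarithmically on $H$ [11], but they read the kernel, and their Newton systems are not policy evaluations. Our outer loop follows the classical central path, with the usual two-stage initialization [12].

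**Matrix games and sketching:** Karmarkar, O'Carroll and Sidford [13] solve zero-sum games with $\tilde{\mathcal O}(\epsilon^{-2/3})$ matrix-vector products. Lemma 3 is a version of their theorem with a convex side constraint and an arbitrarily large known part. We give a separate proof, but the exponent and the idea of refining a local model of the matrix along the iterates are theirs. Our random hubs are inspired by those used for shortest paths [14, 15]. The linear sketches are standard [16, 17]. The lower bound adapts the Wishart argument of Braverman et al. [18].

**Notations:** $\Delta_d$ is the probability simplex in $\mathbb R^d$, $\mathrm{Ent}$ is Shannon entropy, and $[m]=\{1,\dots,m\}$. Quotients, square roots, maxima and inequalities of vectors are entrywise, and $\circ$ is the entrywise product. $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix.

## 2 Preliminaries

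### 2.1 Problem Formulation

A CMDP has finite state and action sets $\mathcal S,\mathcal A$, a kernel $P$, costs $c_0,\dots,c_m:\mathcal S\times\mathcal A\to[-1,1]$, a starting distribution $\rho$ and a discount factor $\gamma\in[0,1)$. Put
$$N=|\mathcal S||\mathcal A|\ge2,\qquad n=N+m+2,\qquad H=1/(1-\gamma).$$
For a stationary policy $\pi$ and a cost $c$, let $V_c^\pi$, $Q_c^\pi$ and $A_c^\pi=Q_c^\pi-V_c^\pi$ be the discounted value, action-value and advantage functions. The problem is
$$\min_\pi V^\pi_{c_0}(\rho)\quad\text{s.t.}\quad V^\pi_{c_i}(\rho)\le0,\ \ \forall i\in[m].\tag{1}$$

**Assumption 1.** Problem (1) is feasible.

Let $\pi^*$ be an optimal policy. We call $\pi$ *$\epsilon$-optimal* if $V_{c_0}^\pi(\rho)\le V_{c_0}^{\pi^*}(\rho)+\epsilon$ and $V_{c_i}^\pi(\rho)\le\epsilon$ for all $i\in[m]$.

Define $E:\mathbb R^{\mathcal S}\to\mathbb R^N$ by
$$(Ef)(s,a)=f(s)-\gamma\sum_vP(v|s,a)f(v),$$
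so that $A_c^\pi=c-EV_c^\pi$. For a positive $x\in\mathbb R^N$, write $x(s)=\sum_ax(s,a)$ and $\pi_x(a|s)=x(s,a)/x(s)$. If $E^\top x=\nu\geq 0$, then $x$ is the unnormalized discounted visitation measure of $\pi_x$ started from $\nu$, and $\langle c,x\rangle=\langle\nu,V_c^{\pi_x}\rangle$.

### 2.2 Evaluation-based Approach for Solving CMDPs

The algorithm knows everything except $P$. For $K\subseteq\mathcal S$, let $t_K$ be the first time $t\ge1$ with $s_t\in K$, and put
$$Q_c^{\pi,K}(s,a)=\mathbb E\Big[\sum_{0\le t<t_K}\gamma^tc(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a,\ \pi\Big].$$

**Definition 1.** A *policy evaluation* applies the linear map $c\mapsto Q_c^{\pi,K}$, or its transpose, to one vector in $\mathbb R^N$. The algorithm chooses $\pi$, $K$ and the vector.

The transpose sends a starting distribution on state-action pairs to its visitation measure. Restricting its inputs to probability distributions would at most double the count. Taking $K=\emptyset$ gives ordinary evaluation.

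Fix $\epsilon\in(0,1]$. Let $\eta=\epsilon^2/(40H^2|\mathcal S|)$ and $\tilde\rho=\rho+\eta\mathbf 1$. We work with the following LP in $z=(x,w_1,\dots,w_m,w_+,w_-)\in\mathbb R^n_{\ge0}$:
$$\begin{aligned}\min\ \ &\langle\hat c,z\rangle:=\langle c_0,x\rangle+(8H/\epsilon)\,w_+\\ \text{s.t.}\ \ &E^\top x=\tilde\rho,\qquad\langle c_i,x\rangle+w_i-w_+=0\ \ (i\in[m]),\qquad w_++w_-=6H.\end{aligned}\tag{2}$$
Feasible points satisfy $\|x\|_1\le2H$ and $\|z\|_\infty\le8H$. We index the blocks of any vector in $\mathbb R^n$ by $x$, $i\in[m]$, $+$ and $-$. The row space of the equality constraints is
$$\mathcal R=\Big\{\varsigma\in\mathbb R^n:\ \varsigma_x-\sum_{i\in[m]}\varsigma_ic_i\in\operatorname{range}E,\quad\varsigma_+=\varsigma_--\sum_{i\in[m]}\varsigma_i\Big\}.$$

Now fix $x>0$ with $E^\top x=\tilde\rho$, and let $\pi=\pi_x$ and $X=\operatorname{diag}(x)$. Given $g\in\mathbb R^{\mathcal S}$, set
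$$c(s,a)=\frac{g(s)}{x(s)},\qquad f(s)=\mathbf 1\{s\notin K\}\sum_a\pi(a|s)Q_c^{\pi,K}(s,a),\qquad M_Kg:=XEf.$$
This defines an $N\times|\mathcal S|$ matrix $M_K$. Since $\gamma Pf=Q_c^{\pi,K}-c$, a product with $M_K$ or with $M_K^\top$ costs one evaluation.

We call $M:=M_\emptyset$ the *sensitivity matrix*. Up to sign and a known term, its columns are the gradients of $\log x(s)$ with respect to the softmax parameters of $\pi$. Let $\Gamma:\mathbb R^N\to\mathbb R^{\mathcal S}$ sum over actions, and let $L=\Gamma XE$. Bellman's equation reads $LV_c^\pi=\Gamma Xc$, so
$$M=XEL^{-1},\qquad XA_c^\pi=(I-M\Gamma)Xc.\tag{3}$$

## 3 Hub Sketching-Primal Dual (HS-PD) Algorithm and Main Results

The algorithm has two loops. The outer loop makes $\mathcal O(\log(nH/\epsilon))$ long steps along the central path of (2). The inner loop computes one such step using only evaluations of the current policy.

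**Outer loop (primal-dual update).** Call a pair of positive vectors $(z,\sigma)$ *centered for* $e\in\mathbb R^n$ if $z$ is feasible for (2) and
$$\sigma\in e+\mathcal R,\qquad z\circ\sigma\ge\tfrac14,\qquad\langle z,\sigma\rangle\le4n.$$
A macro step turns a pair centered for $e$ into one centered for $\alpha e$, where $\alpha\in\{\frac12,2\}$.

Let $\pi$, $X$ and $M$ belong to the block $x$ of $z$. For a candidate $(z',\sigma')$, write $\zeta=z'-z$ and $\varsigma=\sigma'-\alpha\sigma$. Let $\mathcal C$ be the compact convex set of positive candidates satisfying
$$\begin{gathered}z'\circ\sigma'\ge1,\qquad\alpha\langle z',\sigma\rangle+\langle z,\sigma'\rangle\le\alpha\langle z,\sigma\rangle+n,\\ \langle A^\pi_{c_i},\zeta_x\rangle+\zeta_i-\zeta_+=0\ \ (i\in[m]),\qquad\zeta_++\zeta_-=0,\qquad\varsigma_+=\varsigma_--\sum_{i\in[m]}\varsigma_i.\end{gathered}\tag{4}$$
This set is known once the $m$ advantage functions have been evaluated. The remaining dependence on $P$ is in the residual $r=(r^P,r^D)$, where
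$$r^P=M^\top X^{-1}\zeta_x,\qquad r^D=(I-M\Gamma)X\varsigma_x-\sum_{i\in[m]}\varsigma_iXA^\pi_{c_i}.\tag{5}$$
Given a candidate, we repair its $x$-blocks, leave its other blocks unchanged, and mix with the old pair:
$$\begin{gathered}z''_x=z'_x-X\Gamma^\top r^P,\qquad\sigma''_x=\sigma'_x-X^{-1}r^D,\\ z^{\rm new}=\frac{20z''+z}{21},\qquad\sigma^{\rm new}=\frac{10\sigma''+\alpha\sigma}{11}.\end{gathered}\tag{6}$$

**Lemma 1.** *Let $(z,\sigma)$ be centered for $e$. Then $\mathcal C$ contains a candidate with $r=0$. For any candidate in $\mathcal C$ with $\|r\|_\infty\le1/80$, the pair (6) is centered for $\alpha e$. It moreover satisfies $z^{\rm new}\circ\sigma^{\rm new}\ge3/4$ and $\langle z^{\rm new},\sigma^{\rm new}\rangle\le3n$.*

**Inner loop (sketching and cutting).** The inner loop first learns a coarse version of $M$. The following lemma is the central fact of the paper.

**Lemma 2 (Hub sketching).** *We have $\|M\|_{\max}\le1$. For every $\theta\in(0,1]$, a randomized procedure with $\mathcal O(\theta^{-1}\log^4N)$ evaluations returns $\hat M$ such that $\|\hat M-M\|_{\max}\le\theta$ with probability at least $1/2$.*

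It then finds a candidate with small residual, at a cost that depends only on the error of $\hat M$.

**Lemma 3 (Cutting).** *Let $\mathcal P\subseteq\Delta_d$ be a known compact convex set. Let $G\in\mathbb R^{d'\times d}$ be unknown, with $Gp^*\le0$ for some $p^*\in\mathcal P$. Suppose we know $\hat G$ with $\|G-\hat G\|_{\max}\le\beta$. Let $0<\kappa\le\beta$ and $h=2+\log(dd')$. A deterministic procedure finds $p\in\mathcal P$ with $Gp\le\kappa$ using*
$$\mathcal O\big((\beta/\kappa)^{2/3}h^2\log^4(h\beta/\kappa)\big)$$
*products with $G$ or $G^\top$. If the promise on $\hat G$ is false, it either finds such a $p$ or reports failure within the same budget.*

> **Algorithm 1: Hub Sketching-Primal Dual (HS-PD)**
>
> **Input:** $\epsilon$. Set $k_1=\lceil\log_2(64H|\mathcal A|/\eta)\rceil$, $k_2=k_1+\lceil\log_2(16n/\epsilon)\rceil$ and $\theta=n^{-2/5}$.
>
> **Initialization:** Let $x$ be the visitation measure of the uniform policy from $\tilde\rho$. Set $w_\pm=3H$, $w_i=3H-\langle c_i,x\rangle$ and $\sigma=e^0:=1/z$.
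>
> **For** $k=1,\dots,k_1+k_2$:
> 1. Set $\alpha=\frac12$ if $k\le k_1$, and $\alpha=2$ otherwise. Evaluate $A^{\pi_x}_{c_i}$ for $i\in[m]$.
> 2. *[Inner loop]* Compute $\hat M$ by Lemma 2. Search $\mathcal C$ by Lemma 3 for a candidate with $\|r\|_\infty\le1/80$. On failure, repeat this step.
> 3. *[Outer loop]* Update $(z,\sigma)$ by (6). If $k=k_1$, add $2^{-k_1}(\hat c-e^0)$ to $\sigma$.
>
> **Output:** $\pi_x$.

**Theorem 1.** *There is a universal constant $b$ with the following property. Under Assumption 1, for every $\epsilon\in(0,1]$, the output of Algorithm 1 is $\epsilon$-optimal. For every $\delta\in(0,1)$, with probability at least $1-\delta$ the algorithm uses at most*
$$b\,\big(m+N^{2/5}\log^6N\big)\log\frac{n}{(1-\gamma)\epsilon\delta}$$
*policy evaluations.*

Solving for $\epsilon$ gives the convergence rate.

**Corollary 1.** *Let $T$ be large enough that*
$$\epsilon_T:=\frac{n}{(1-\gamma)\delta}\exp\Big(-\frac{T}{b\,(m+N^{2/5}\log^6N)}\Big)\le1.$$
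*With probability at least $1-\delta$, Algorithm 1 with input $\epsilon_T$ stops within $T$ evaluations. Its optimality gap and constraint violation are at most $\epsilon_T$.*

*Outline of proof idea:* An entry of $M$ is a difference of first-entrance probabilities of the time-reversed chain. We split the reversed trajectory at nested random sets of states, the hubs. This expresses each entry through $\mathcal O(\log N)$ inner products of vectors with small $\ell_1$ norm, and such vectors can be sketched. After scaling, the candidates have $\ell_1$ norm $\mathcal O(n)$, so Lemma 3 applies with $\beta=\mathcal O(n\theta)$. A macro step therefore costs $m+\tilde{\mathcal O}(\theta^{-1}+(n\theta)^{2/3})$ evaluations, which is balanced at $\theta=n^{-2/5}$. The details are in Appendix B.

## 4 Extensions

### 4.1 Zero Constraint Violation

As in [4], tightening the constraints removes the violation. Here the Slater constant costs only a logarithm.

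**Theorem 2.** *Suppose $m\ge1$ and some policy $\bar\pi$ has $V^{\bar\pi}_{c_i}(\rho)\le-\xi$ for all $i\in[m]$, where $\xi>0$ is known. Then a feasible policy with optimality gap at most $\epsilon$ can be found with*
$$\mathcal O\Big(\big(m+N^{2/5}\log^6N\big)\log\frac{nH^2}{\epsilon\xi\delta}\Big)$$
*evaluations, with probability at least $1-\delta$.*

### 4.2 A Deterministic Algorithm without Stopping

**Theorem 3.** *Under Assumption 1, a deterministic algorithm finds an $\epsilon$-optimal policy with $\mathcal O\big((m+N^{2/3}\log^6N)\log(nH/\epsilon)\big)$ evaluations, all with $K=\emptyset$.*

### 4.3 Optimality in the Number of Constraints

**Theorem 4.** *Let $m$ be sufficiently large, and let $|\mathcal S|\ge2m$, $|\mathcal A|\ge2$, $\gamma=1/2$ and $\epsilon\le m^{-11}$. No randomized algorithm that makes at most $m/200$ evaluations returns an $\epsilon$-optimal policy with probability $2/3$ on every feasible CMDP of this size.*

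At this accuracy, Theorem 1 is thus optimal up to its single logarithmic factor whenever $N^{2/5}\log^6N\le m\le|\mathcal S|/2$. Theorems 2–4 are proved in Appendix C.

## 5 Conclusion

CMDPs can be solved from exact policy evaluations at a linear rate that does not depend on the horizon. Each constraint costs one evaluation per macro step, and the dynamics cost $\tilde{\mathcal O}(N^{2/5})$. We do not know whether the exponent $2/5$ is optimal, or whether $N$ can be replaced by $|\mathcal S|$. It also remains open to reach the same count with cheap updates between evaluations.

## Appendix A: Supporting Definitions and Results

### A.1 Supporting Preliminaries for Optimization and Estimation

**Lemma 4** ([16, 17]). *Let $D\ge1$ be an integer. From $\mathcal O(D\log(2d/\delta'))$ nonadaptive random linear measurements of a fixed $g\in\mathbb R^d$, one obtains, with probability at least $1-\delta'$, both a vector $\hat g$ with $\|\hat g-g\|_\infty\le\|g\|_1/D$ and an estimate of $\|g\|_1$ within a factor of $2$.*

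*Proof.* Hash the coordinates into $4D$ buckets and measure the bucket sums. By Markov's inequality, the sum containing $g_i$ is within $\|g\|_1/D$ of $g_i$ with probability at least $3/4$. For the norm, measure $\langle g,C\rangle$, where $C$ has independent standard Cauchy entries. It is distributed as $\|g\|_1C_1$, and $\mathbb P(|C_1|\le\frac12)=\mathbb P(|C_1|\ge2)<0.3$. In both cases take medians of independent repetitions. ∎

**Lemma 5.** *Let $\mathcal P_0\supseteq\dots\supseteq\mathcal P_T$, with $T\ge1$, be nonempty compact convex subsets of $\Delta_d$. Let $p_t$ maximize entropy on $\mathcal P_t$. Then:*

1. *$\|\sqrt{p_{t'}}-\sqrt{p_t}\|_2^2\le\mathrm{Ent}(p_t)-\mathrm{Ent}(p_{t'})$ for $t\le t'$.*
2. *$\|\max_{t\le T}p_t\|_1\le\big(1+\log_2(2T)\sqrt{\log d}\big)^2$.*

*Proof.* If $p$ maximizes entropy on a closed convex set containing $q$, then $\mathrm{KL}(q\|p)\le\mathrm{Ent}(p)-\mathrm{Ent}(q)$ [19]. Also $\|\sqrt q-\sqrt p\|_2^2\le\mathrm{KL}(q\|p)$. This proves the first claim.

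For each $j$ with $2^j\le T$, define a vector $v_j\ge0$ entrywise by
$$v_j^2=\sum_{l\ge0:\ (l+1)2^j\le T}\big(\sqrt{p_{(l+1)2^j}}-\sqrt{p_{l2^j}}\big)^2.$$
By the first claim and telescoping, $\|v_j\|_2^2\le\log d$. The binary expansion of $t$ gives $\sqrt{p_t}\le\sqrt{p_0}+\sum_jv_j$ for every $t\le T$. Taking the maximum over $t$ and then Euclidean norms proves the second claim. ∎

### A.2 Supporting Results for the Sensitivity Matrix

Fix $x>0$ with $E^\top x=\tilde\rho$, and let $\pi=\pi_x$. The *backward walk* moves from state $v$ to state $u$ *by action $a$* with probability $\gamma x(u,a)P(v|u,a)/x(v)$. It dies with the remaining probability, which is $\tilde\rho(v)/x(v)>0$.

Start the walk at $s$, and stop it as soon as it is in $K$, possibly at time $0$. We use three probabilities:

- $W_K(s,u)$, for $u\notin K$, is the probability that the walk visits $u$.
- $F_K(s;u,a)$ is the probability that it visits $u$ and first arrives there by $a$. It is zero if $s=u$ or $s\in K$.
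- $\Pi_K(v,s)$, for $v\in K$, is the probability that it is stopped at $v$.

**Lemma 6.**

1. *If $u\in K$, then $M_K((u,a),s)=-F_K(s;u,a)$.*
2. *If $u\notin K$, then $|M_K((u,a),s)|\le1$ and $\sum_a|M_K((u,a),s)|\le2W_K(s,u)$.*
3. *If $K\subseteq K'$, then $M_K(\cdot,s)=M_{K'}(\cdot,s)+\sum_{v\in K'}M_K(\cdot,v)\,\Pi_{K'}(v,s)$.*

*Proof.* Column $s$ of $M_K$ is $XEf^K_s$, where $f_s^K$ is the stopped value function of the cost $\mathbf 1_{\{s\}}/x(s)$. The discounted probability of a forward path from $u$ to $s$, multiplied by $x(u)/x(s)$, is the backward probability of the reversed path. Hence $\psi_s^K(u):=x(u)f_s^K(u)$ is the expected number of visits to $u$ before the backward walk reaches $K$. It follows that
$$M_K((u,a),s)=\pi(a|u)\psi^K_s(u)-\sum_v\psi^K_s(v)\frac{\gamma x(u,a)P(v|u,a)}{x(v)}.$$
The last sum is the expected number of arrivals at $u$ by $a$. For $u\in K$ the first term vanishes and there is at most one arrival, which proves claim 1.

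For $u\notin K$, the Markov property at the first visit to $u$ gives
$$M_K((u,a),s)=W_K(s,u)\,M_K((u,a),u)-F_K(s;u,a).$$
The numbers $M_K((u,a),u)$ are nonnegative, because $f_u^K$ is nonnegative and is maximized at $u$. They sum to $1$ over $a$, because a walk started at $u$ has one more visit than arrivals. Since $\sum_aF_K(s;u,a)\le W_K(s,u)$, claim 2 follows.

Splitting the walk when it reaches $K'$ gives $\psi_s^K=\psi_s^{K'}+\sum_{v\in K'}\Pi_{K'}(v,s)\psi_v^K$. Divide entry $u$ by $x(u)$ and apply $XE$ to obtain claim 3. ∎

## Appendix B: Analysis of the HS-PD Algorithm (Proof of Theorem 1)

### B.1 Inner loop analysis

**Proof of Lemma 2.** The bound $\|M\|_{\max}\le1$ is Lemma 6 with $K=\emptyset$.

The procedure keeps a set $U$ of states whose rows have not yet been estimated. Initially $U=\mathcal S$. Let $J=\lceil\log_2|\mathcal S|\rceil+1$ and $q_j=2^{j-J}$. We describe one round.

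*Hubs.* Give the states of $U$ independent uniform marks in $[0,1]$. Let $K_0=\emptyset$. For $1\le j\le J$, let $K_j$ consist of the states with mark at most $q_j$, so that $K_J=U$. For $u\in U$, let $j(u)$ be the first index with $u\in K_{j(u)}$. For $j<j(u)$, put
$$g_{u,a,j}=\big(M_{K_j}((u,a),v)\big)_{v\in K_{j+1}}.$$
Applying claim 3 of Lemma 6 repeatedly, and then claim 1, gives for every $s\in\mathcal S$
$$M((u,a),s)=-F_{K_{j(u)}}(s;u,a)+\sum_{j<j(u)}\big\langle g_{u,a,j},\,\Pi_{K_{j+1}}(\cdot,s)\big\rangle.\tag{7}$$

*Most states have small load.* Define the load of $u$ as $\ell(u)=\sum_a\sum_{j<j(u)}\|g_{u,a,j}\|_1$. The columns of $M_{K_j}$ indexed by $K_j$ vanish, so claim 2 gives
$$\sum_{u\in U}\ell(u)\le2\sum_{j=0}^{J-1}\sum_{v\in U}\mathbf 1\{v\in K_{j+1}\setminus K_j\}\sum_{u\in U\setminus K_j}W_{K_j}(v,u).$$
We show that the term for each pair $(j,v)$ has expectation at most $1$. For $j=0$ it is at most $q_1|U|\le1$.

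For $j\ge1$, the indicator has probability $q_j$. Condition on it, and list the distinct states of $U$ in the order in which the unstopped walk from $v$ visits them. This list starts with $v$ and is independent of the marks. Its first $l$ entries all avoid $K_j$ with probability $(1-q_j)^{l-1}$. The inner sum therefore has conditional expectation at most $1/q_j$.

Hence $\mathbb E\sum_u\ell(u)\le2J|U|$. The expected number of states with $\ell(u)>8J$ is thus at most $|U|/4$.

*Sketching.* Fix a level $j$. A product $M_{K_j}\phi$, with $\phi$ supported on $K_{j+1}$, applies one linear measurement to all the vectors $g_{u,a,j}$ at once. By claim 1, a product $M_{K_j}^\top\phi$, with $\phi$ supported on $K_j\times\mathcal A$, applies one measurement to all the vectors $(F_{K_j}(s;v,a))_{v\in K_j,\,a\in\mathcal A}$, $s\in\mathcal S$.

Such products also measure $\Pi_{K_j}(\cdot,s)$. This vector equals $\sum_aF_{K_j}(s;\cdot,a)$ if $s\notin K_j$, and is a known unit vector otherwise. The $F$-vectors and the $\Pi$-vectors have $\ell_1$ norm at most $1$.

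Apply Lemma 4 to all these vectors, with $D=\lceil97J/\theta\rceil$ and $\delta'$ a sufficiently small inverse power of $N$. This costs $\mathcal O(JD\log N)$ evaluations. With probability at least $3/4$, every sketch in the first $J+1$ rounds succeeds.

Suppose they do. Subtract $1/D$ from the estimate of each $\Pi$-vector and take the positive part. The result $\hat\Pi$ satisfies $0\le\hat\Pi\le\Pi$ and $\|\Pi-\hat\Pi\|_\infty\le2/D$. So for each inner product in (7),
$$|\langle g,\Pi\rangle-\langle\hat g,\hat\Pi\rangle|\le\|g\|_1\|\Pi-\hat\Pi\|_\infty+\|g-\hat g\|_\infty\|\hat\Pi\|_1\le3\|g\|_1/D.$$

Accept $u$ if its estimated load is at most $16J$. An accepted state has $\ell(u)\le32J$. Substituting the estimates into (7) therefore gives all its rows with entrywise error at most $(1+96J)/D\le\theta$. Remove the accepted states from $U$.

*Number of rounds.* When the sketches succeed, every state with $\ell(u)\le8J$ is accepted. After $J+1$ rounds, the probability that all sketches have succeeded and $U\ne\emptyset$ is therefore at most $|\mathcal S|4^{-J-1}\le1/16$. We stop then, and fill any missing rows with zeros. The success probability exceeds $1/2$, and the cost is $\mathcal O(J^2D\log N)=\mathcal O(\theta^{-1}\log^4N)$. ∎

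**Proof of Lemma 3.** Let $\tau=(\kappa/(32\beta))^{1/3}$. For a probability vector $q$, let $\mathcal B(q)$ be the set of probability vectors $q'$ with $\|\sqrt{q'}-\sqrt q\|_2\le\tau$. This set is compact and convex.

*The procedure.* We keep nested sets $\mathcal P_t$ and $\mathcal Y_t$, starting from $\mathcal P$ and $\Delta_{d'}$. Let $p_t$ and $y_t$ be their maximum-entropy points, and query $Gp_t$ and $G^\top y_t$.

Let $\mathcal V_t$ be the set of matrices that are within $\beta$ of $\hat G$ in $\|\cdot\|_{\max}$ and agree with all products queried so far. It is compact and convex, and it contains $G$. Put
$$\bar p_t=\max_{l\le t}p_l,\qquad\bar y_t=\max_{l\le t}y_l,\qquad\|Z\|_t^2=\sum_{i,j}\bar y_t(i)\,\bar p_t(j)\,Z_{ij}^2.$$
Choose any $G_0\in\mathcal V_0$. For $t\ge1$, let $G_t$ be a point of $\mathcal V_t$ closest to $G_{t-1}$ in the seminorm $\|\cdot\|_{t-1}$.

In round $t$, compute a saddle point $(p',y')$ of
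$$\min_{p\in\mathcal P_t\cap\mathcal B(p_t)}\ \max_{y\in\mathcal Y_t\cap\mathcal B(y_t)}\ y^\top G_tp.$$

- (a) If the value is at least $\kappa/2$, query $G^\top y'$ and intersect $\mathcal P_t$ with $\{p:y'^\top Gp\le0\}$.
- (b) Otherwise, query $Gp'$ and intersect $\mathcal Y_t$ with $\{y:y^\top Gp'\ge\kappa\}$.

The point $p^*$ is never removed. We stop when $\mathcal Y_{t+1}$ is empty. By the minimax theorem, some convex combination $p$ of the points $p'$ from case (b) then satisfies $Gp\le\kappa$, and it can be computed from the stored responses.

This conclusion does not use the promise on $\hat G$. We report failure if $\mathcal V_t$ becomes empty or the budget is exceeded. It remains to bound the number of rounds when the promise holds.

*Long rounds.* Suppose that rounds $0,\dots,T-1$ do not stop. Call round $t$ *long* if $p_{t+1}\notin\mathcal B(p_t)$ or $y_{t+1}\notin\mathcal B(y_t)$, and *short* otherwise. By Lemma 5, a long round lowers $\mathrm{Ent}(p_t)+\mathrm{Ent}(y_t)$ by at least $\tau^2$. So there are at most $h/\tau^2$ long rounds.

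*Short rounds.* Let $Z_t=G_{t+1}-G_t$. Then $Z_tp_t=0$, $y_t^\top Z_t=0$ and $\|Z_t\|_{\max}\le2\beta$. In a short round:

- In case (a), $y'^\top G_tp_{t+1}\ge\kappa/2$ and $y'^\top G_{t+1}p_{t+1}\le0$.
- In case (b), $y_{t+1}^\top G_tp'<\kappa/2$ and $y_{t+1}^\top G_{t+1}p'\ge\kappa$.

Either way, there are $y\in\mathcal B(y_t)$ and $p\in\mathcal B(p_t)$ with
$$|(y-y_t)^\top Z_t(p-p_t)|\ge\kappa/2=16\beta\tau^3.$$
Write $y-y_t=a_1+a_2$, where $a_1=2\sqrt{y_t}\circ(\sqrt y-\sqrt{y_t})$ and $a_2=(\sqrt y-\sqrt{y_t})^2$. Split $p-p_t=b_1+b_2$ in the same way. By Cauchy–Schwarz,
$$|a_1^\top Z_tb_1|\le4\tau^2\|Z_t\|_t,\qquad\|a_1\|_1\le2\tau,\qquad\|p-p_t\|_1\le2\tau.$$
Also $\|a_2\|_1,\|b_2\|_1\le\tau^2$. So each of $|a_1^\top Z_tb_2|$ and $|a_2^\top Z_t(p-p_t)|$ is at most $4\beta\tau^3$. Therefore $16\beta\tau^3\le4\tau^2\|Z_t\|_t+8\beta\tau^3$, that is,
$$\|Z_t\|_t\ge2\beta\tau.\tag{8}$$

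Let $\Lambda_t=\|\bar y_t\|_1\|\bar p_t\|_1$. Since $G\in\mathcal V_{t+1}$ and $\|G_{t+1}-G\|_{\max}\le2\beta$, the projection inequality gives, in every round,
$$\|G_{t+1}-G\|_{t+1}^2\le\|G_t-G\|_t^2-\|Z_t\|_t^2+4\beta^2(\Lambda_{t+1}-\Lambda_t).$$
As $\|G_0-G\|_0^2\le4\beta^2\Lambda_0$, summing gives $\sum_{t<T}\|Z_t\|_t^2\le4\beta^2\Lambda_T$. By (8), there are at most $\Lambda_T/\tau^2$ short rounds.

Bounding $\Lambda_T$ by Lemma 5, we obtain
$$T\le\tau^{-2}\Big(h+\big(1+\log_2(2T)\sqrt h\big)^4\Big).$$
Hence $T=\mathcal O(\tau^{-2}h^2\log^4(h/\tau))$. Each round uses three products. ∎

### B.2 Outer loop analysis

**Proof of Lemma 1.** Differences of feasible points are orthogonal to $\mathcal R$. So for any feasible $\tilde z$ and any $\tilde\sigma\in\alpha e+\mathcal R$,
$$\langle\tilde z,\tilde\sigma\rangle=\alpha\langle\tilde z,\sigma\rangle+\langle z,\tilde\sigma\rangle-\alpha\langle z,\sigma\rangle.\tag{9}$$

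*An exact candidate.* The feasible set of (2) is bounded and has a positive point. Hence $\langle\alpha e,\tilde z\rangle-\sum_j\log\tilde z_j$ has a minimizer $z^*$ on it, and $\sigma^*:=1/z^*\in\alpha e+\mathcal R$. By (9), this pair satisfies the first line of (4).

For this pair $E^\top\zeta_x=0$. Thus $r^P=0$ and $\langle A^\pi_{c_i},\zeta_x\rangle=\langle c_i,\zeta_x\rangle$. Together with $\varsigma\in\mathcal R$, this gives the second line of (4).

By (3), for any candidate, $X^{-1}r^D$ is the advantage function of the cost $\varsigma_x-\sum_i\varsigma_ic_i$. Here that cost lies in the range of $E$, so $r^D=0$.

*The repair is exact.* Take any candidate in $\mathcal C$. By (3),
$$E^\top X\Gamma^\top r^P=L^\top r^P=E^\top\zeta_x,$$
so $E^\top(z''_x-x)=0$. Since $\Gamma XA^\pi_{c_i}=0$,
$$\langle c_i,z''_x-x\rangle=\langle A^\pi_{c_i},z''_x-x\rangle=\langle A^\pi_{c_i},\zeta_x\rangle.$$
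By (4), $z''$ therefore satisfies all the equalities in (2). A cost minus its advantage function lies in the range of $E$, so $\sigma''\in\alpha\sigma+\mathcal R=\alpha e+\mathcal R$. Both properties pass to the convex combinations in (6).

*Centrality.* Suppose $\|r\|_\infty\le1/80$. Using $1/z\le4\sigma$, we get $|z''-z'|\le z/20$ and $|\sigma''-\sigma'|\le\sigma/20$. Since $\frac12\le\alpha\le2$,
$$\tfrac{20}{21}z'\le z^{\rm new}\le z'+\tfrac1{10}z,\qquad\tfrac{10}{11}\sigma'\le\sigma^{\rm new}\le\sigma'+\tfrac14\sigma.$$
The lower bounds give positivity and $z^{\rm new}\circ\sigma^{\rm new}\ge200/231>3/4$. The upper bounds, with (9) and (4), give
$$\langle z^{\rm new},\sigma^{\rm new}\rangle\le n+\big(\tfrac\alpha{10}+\tfrac14\big)\langle z,\sigma\rangle\le3n.\qquad∎$$

**Proof of Theorem 1: Optimality gap and constraint violation.** The initial pair is centered for $e^0$. Both $\|e^0\|_\infty$ and $\|\hat c\|_\infty$ are at most $|\mathcal A|/\eta$.

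After $k_1$ macro steps, the pair is centered for $2^{-k_1}e^0$, with the stronger bounds of Lemma 1. Adding $2^{-k_1}(\hat c-e^0)$ to $\sigma$ changes each product $z_j\sigma_j$ by at most
$$8H\cdot2^{-k_1}\cdot2|\mathcal A|/\eta\le1/4.$$
So the pair becomes centered for $2^{-k_1}\hat c$. The final pair is centered for $\mu\hat c$, where $\mu=2^{k_2-k_1}\ge16n/\epsilon$. For every feasible $\tilde z$,
$$\mu\langle\hat c,z-\tilde z\rangle=\langle\sigma,z-\tilde z\rangle\le4n.$$

Replacing $\rho$ by $\tilde\rho$ changes the value of any policy, for any $c_i$, by at most $\omega:=H\eta|\mathcal S|=\epsilon^2/(40H)$. The visitation measure of $\pi^*$ from $\tilde\rho$ therefore extends to a feasible $\tilde z$ with $\tilde w_+=\omega$. This gives
$$\langle c_0,x\rangle+\frac{8H}\epsilon w_+\le V_{c_0}^{\pi^*}(\rho)+\Big(1+\frac{8H}\epsilon\Big)\omega+\frac\epsilon4\le V_{c_0}^{\pi^*}(\rho)+\frac\epsilon2.$$
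The optimality gap of $\pi_x$ is thus at most $\epsilon/2+\omega\le\epsilon$.

Since $|\langle c_0,x\rangle|\le2H$ and $|V_{c_0}^{\pi^*}(\rho)|\le H$, the same inequality gives $w_+\le\epsilon/2$. Hence $V^{\pi_x}_{c_i}(\rho)\le w_++\omega\le\epsilon$ for every $i\in[m]$. ∎

**Proof of Theorem 1: Number of evaluations.** We first specify how Lemma 3 is used. On $\mathcal C$, for either value of $\alpha$, (4) gives
$$\|z'/z\|_1+\|z\circ\sigma'\|_1\le4\langle z',\sigma\rangle+\langle z,\sigma'\rangle\le24n.$$
Encode a candidate as $(z'/z,\ z\circ\sigma')/(24n)$, and append a coordinate that makes the sum $1$. This maps $\mathcal C$ onto a compact convex set $\mathcal P\subseteq\Delta_{2n+1}$.

The vector $(r,-r)$ is an affine function on the whole simplex. It therefore equals $Gp$, where the columns of $G$ are its values at the vertices. A product with $G$ or $G^\top$ needs one product with $M$ and one with $M^\top$.

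Define $\hat G$ by replacing $M$ with $\hat M$ in (5), keeping the exact advantages. Everywhere on the simplex, $\|X^{-1}\zeta_x\|_1\le25n$ and $\|\Gamma X\varsigma_x\|_1\le32n$. So if $\|M-\hat M\|_{\max}\le\theta$, then
$$\|G-\hat G\|_{\max}\le\beta:=32n\theta.$$
Lemma 1 supplies $p^*$, and we take $\kappa=1/80$.

By Lemmas 2 and 3, one attempt at step 2 costs
$$\mathcal O\big(\theta^{-1}\log^4n+(n\theta)^{2/3}\log^6n\big)=\mathcal O(n^{2/5}\log^6n)=\mathcal O(m+N^{2/5}\log^6N)$$
evaluations. Given the past, it succeeds with probability at least $1/2$. Step 1 costs $m$ evaluations, and step 3 costs at most two.

There are $k_1+k_2=\mathcal O(\log(nH/\epsilon))$ macro steps. By a Chernoff bound, with probability at least $1-\delta$ they take $\mathcal O(k_1+k_2+\log(1/\delta))$ attempts in total. ∎

## Appendix C: Analysis of the Extensions

**Proof of Theorem 2.** Note that $\xi\le H$. Let $\epsilon'=\epsilon\xi/(4H)$, and replace $c_i$ by $(c_i+(1-\gamma)\epsilon')/2$ for $i\in[m]$. The new costs lie in $[-1,1]$, and their values are $(V^\pi_{c_i}(\rho)+\epsilon')/2$.

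Mix the visitation measures of $\pi^*$ and $\bar\pi$, with weight $\epsilon'/\xi$ on $\bar\pi$. This shows that the new problem is feasible and that its optimum exceeds the old one by at most $2H\epsilon'/\xi=\epsilon/2$. Apply Theorem 1 with accuracy $\epsilon'/2$. The output satisfies $V_{c_i}^\pi(\rho)\le0$ for all $i\in[m]$, and its optimality gap is at most $\epsilon/2+\epsilon'/2\le\epsilon$. ∎

**Proof of Theorem 3.** Randomness and stopping are used only to compute $\hat M$. Since $\|M\|_{\max}\le1$, we may instead take $\hat M=0$ and $\theta=1$. Step 2 then always succeeds, with $\mathcal O(n^{2/3}\log^6n)=\mathcal O(m+N^{2/3}\log^6N)$ evaluations. ∎

**Proof of Theorem 4.** Let $d=\lfloor m/2\rfloor$. Let $Z$ be a $k\times d$ standard Gaussian matrix, where $k\in\{d-1,d\}$, and put $B=Z^\top Z$.

*Few products cannot reveal $k$.* Consider an algorithm that makes $T\le d/50$ products with $B$, and fix its randomness. We may assume that its queries are orthonormal.

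Rotate coordinates so that the first query is the first basis vector. Then rotate the rows of $Z$ so that
$$Z=\begin{pmatrix}\chi&g^\top\\0&Z'\end{pmatrix},\qquad\chi>0.$$
Here $\chi^2$ is chi-squared with $k$ degrees of freedom, $g$ and $Z'$ are standard Gaussian, and the three are independent. The response reveals exactly $(\chi,g)$. What remains is the same problem for $Z'$.

By induction, the transcript is a function, not depending on $k$, of independent variables $\chi^2_k,\dots,\chi^2_{k-T+1}$ and of Gaussian vectors whose laws do not depend on $k$. Let $\psi_1$ be the trigamma function. For $j\ge d/2$, Taylor's theorem for the log-gamma function gives
$$\mathrm{KL}(\chi^2_j\,\|\,\chi^2_{j+1})\le\frac{\psi_1(j/2)}8\le\frac1{2j}\le\frac1d.$$
By Pinsker's inequality, the transcripts for $k=d-1$ and $k=d$ are within total variation distance $\sqrt{T/(2d)}\le1/10$.

*The CMDP.* There are starting states $j\in[d]$, on which $\rho$ is uniform, and absorbing states $(i,\pm)$ for $i\in[d]$. The actions are $a=\pm1$. Put $a_j=a$ for $j<d$ and $a_d=d^{-2}$, and define
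$$P\big((i,\pm)\,\big|\,j,a\big)=\frac1{2d}\Big(1\pm\frac{a_jB_{ij}}{2d}\Big).$$
The objective is zero. The $2d$ constraint costs are $\pm(\mathbf 1_{(i,+)}-\mathbf 1_{(i,-)})$. We pad to the required size with isolated states, duplicate actions and, if necessary, a zero constraint.

Each evaluation can be simulated with one product with $B$. A policy determines the vector $v=(\mathbb E\,a_j)_j\in[-1,1]^{d-1}\times\{d^{-2}\}$, and its constraint values are $\pm(Bv)_i/(2d^3)$.

Suppose an algorithm as in the theorem exists. Simulate it, compute $Bv$ for its output, and accept if $\|Bv\|_2<d^{-7}$. Reject if the simulation produces no output within its budget. For large $m$, this test uses at most $m/200+1\le d/50$ products.

*The case $k=d-1$.* The kernel of $B$ is spanned by a uniformly random unit vector. With probability $1-o(1)$, its last coordinate has magnitude at least $d^{-2}$ and $\|B\|_{\max}\le2d$. The CMDP is then well defined and feasible. An $\epsilon$-optimal policy has $\|Bv\|_2\le2d^{7/2}\epsilon<d^{-7}$. So the test accepts with probability at least $2/3-o(1)$.

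*The case $k=d$.* The distance from each row of $Z$ to the span of the other rows is the absolute value of a standard Gaussian. With probability at least $1-1/d$, all these distances are at least $d^{-2}$. Their inverse squares sum to $\|Z^{-1}\|_F^2$, so $\lambda_{\min}(B)\ge d^{-5}$. Since $\|v\|_2\ge d^{-2}$, we get $\|Bv\|_2\ge d^{-7}$. So the test accepts with probability at most $1/d$.

For large $d$, these two probabilities contradict the total variation bound. ∎
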